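# Recoverability in Closed Form from Missing Data: A Complete Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for recovering a distribution from data missing not at random search for a formula in the observed probabilities. When they fail, it is generally unknown whether a formula was overlooked. We present a calculus of c-factors with two rules and prove that it is complete for formulas. In any missingness graph, with arbitrary latent variables, it recovers a joint, conditional or causal query whenever some expression built by arithmetic, roots and summation does so for all state spaces. The search can stop at a computable point that depends on the graph and on how many indices the expression holds at once, but not on its length. If the partially observed variables are pairwise adjacent, as when the joint distribution is unrestricted, then no bound on the indices is needed and the existence of a formula is decidable in exponential time.

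## 1 Introduction

When data are missing not at random, what can be estimated depends on how the missingness arises. Mohan, Pearl and Tian [2] encode this mechanism in a directed acyclic graph (DAG), called an *m-graph*. A series of increasingly powerful methods take an m-graph and look for a formula giving the joint distribution in terms of the observed one [1–8].

Tian [1] gave such an algorithm for graphs with latent variables, based on c-factors, and asked whether it is complete. His definition of recoverability joins two requirements: that the query can be *expressed* in the observed probabilities, and that it is *uniquely determined* by them. The first is what the algorithms deliver. Later methods have repeatedly found formulas that earlier ones missed [5, 6]. It is therefore natural to ask whether some set of rules finds a formula whenever one exists.

In this paper we show that two rules suffice. The results cover all probabilistic and causal queries and allow arbitrary latent variables.

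- In every m-graph, the rules recover every query that has a formula. For each $w$, a terminating search succeeds whenever there is a formula, of any length, that holds at most $w$ indices at once (Theorem 2). Taking $w$ to be the number of nodes covers every method that works with tables indexed by the variables of the graph.
- For a class of graphs that includes those with unrestricted joint distribution, the existence of a formula is decidable in exponential time, with no bound on $w$ (Theorem 3).

Three limits should be stated. Failure of the algorithm excludes formulas, and we do not claim that it excludes unique determination. A formula must be valid whatever the numbers of states, including the number of missing-value codes. Finally, outside the class of Theorem 3 we need the bound $w$ to know when to stop.

Section 2 describes the model. Section 3 defines formulas and reviews previous work. Section 4 gives the algorithm and the theorems, and Section 5 concludes. The completeness proofs are in the Supplementary Material.

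## 2 Missing data model

An m-graph is a DAG $G$ over $W=V\cup R\cup L$. The set $V=V_o\cup V_m$ consists of fully and partially observed variables, $L$ is the set of latent variables, and $R$ contains an indicator $R_X$ for each $X\in V_m$. We write $O=V\cup R$ and $n=|W|$. For $F\subseteq W$, let $Fa(F)$ be $F$ together with its parents.

A *model* gives each node $A$ a state space $\{0,\dots,m_A-1\}$, with $m_A\ge2$, and a strictly positive conditional distribution $\theta_A=P(a\mid pa_A)$. The variable $X$ is observed when $R_X=0$. Any other state of $R_X$ is a missing-value code, such as "refused" or "not asked". Binary indicators are the smallest case, and we return to them in Corollary 2.

As in [1, Proposition 1], the observed information is equivalent to the tables
$$P_S=P(v_o,s,r_{V_m\setminus S},R_S=0),\qquad S\subseteq V_m .$$

A *query* is $q=P(y_1\mid y_2,do(y_3))$ for disjoint $Y_1,Y_2,Y_3\subseteq O$. It is a ratio of two marginals of $\prod_{A\notin Y_3}\theta_A$. The joint $P(v)$ is the main example.

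## 3 Recoverability in closed form

An *index* is a symbol ranging over the states of one variable in $O$. Several indices may range over the same variable.

**Definition 1 (Expressibility)** *Formulas are built from rational constants and entries of the tables $P_S$, with each argument an index or the state $0$, by the operations*
$$f+g,\qquad fg,\qquad 1/f\ \ (f\ne0),\qquad f^{1/k}\ \ (f>0),\qquad \sum_a f .$$
*The* width *of a formula is the largest number of free indices in a subformula. A formula* recovers *$q$ if its free indices are among the arguments of $q$ and, in every model, all its subformulas are everywhere defined and its value is $q$. We call $q$* expressible *if some formula recovers it.*

Subformulas need not have a probabilistic meaning, and the formula need not be derivable by any particular rules.

### 3.1 Previous work

Graphical conditions for recovery appear in [2, 3]. Algorithms for models without latent variables were given in [4, 5], and recently by Guo and Nabi [8] for an unrestricted joint distribution. Latent variables are allowed in [1] and in the do-calculus search of [7]. These methods condition, multiply, divide and marginalize tables indexed by variables of $G$. Any derivation of this kind that does not use the numbers of states yields a formula of width at most $n$.

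Nabi, Bhattacharya and Shpitser [6] characterized identification of the full law $P(V,R)$. Their odds ratio formulas recover joints that the algorithm of [5] misses. Their criterion is not necessary for $P(V)$, as Example 1 below illustrates. Karvanen [9] gives new sufficient conditions for non-identification of $P(V)$ and lists its characterization as open. In related settings, do-calculus is incomplete for general data fusion [10], and [11] studies the verification of a given formula. We know of no earlier completeness theorem that ranges over all valid formulas.

We borrow several tools. C-factors are due to Tian and Pearl [12], and our first rule extends [1, Lemma 2]. The expansion around a reference state is classical [13] and underlies [6]. Linear algebra on connected factors is used in [14] for Boolean database queries. The completeness proof adapts Strassen's elimination of divisions [15], Lovász's homomorphism counting [16] in the modular form of Faben and Jerrum [17], and Parikh's pumping argument [18].

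## 4 Recovering a query

### 4.1 Utility lemmas

For $H\subseteq F\subseteq W$ with $Fa(F)\cap L\subseteq H$, define
$$Q[F,H]=\sum_{h}\prod_{A\in F}\theta_A .$$
Join two nodes $A,A'\in F$ if $Fa(A)\cap Fa(A')$ meets $H$. If $F$ is nonempty and connected, we call $c=(F,H)$ a *c-factor*, with value $Q_c=Q[F,H]$ and *scope* $Fa(F)\setminus H$. The usual c-factors have $H\subseteq L$. Every $Q[F,H]$ splits into a product of c-factors.

Let $\mathcal C$ be the set of c-factors, so $|\mathcal C|\le3^n$. We identify each $c$ with a unit vector in $\mathbb Q^{\mathcal C}$ and write $Q^e=\prod_cQ_c^{e_c}$. Splitting $Q[W,L\cup(V_m\setminus S)]$ gives a vector $e^S$ such that $P_S$ is $Q^{e^S}$ evaluated at $R_S=0$.

Similarly $q=Q^{e^q}$ for an integer vector $e^q$. To define it, we repeatedly remove summed childless nodes from the numerator and the denominator of $q$, and then split both.

For $T\subseteq O$, let $e_T$ be $e$ with all coordinates set to zero except those whose scope contains $T$. Define the *interaction*
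$$I_T[e](z_T)=\prod_{U\subseteq T}Q^e(z_U,0)^{(-1)^{|T\setminus U|}}, \tag{1}$$
where all variables outside $U$ are set to $0$.

**Lemma 1**

*(i) $I_T[e]=I_T[e_T]$, and this function equals $1$ if any argument is $0$. Moreover $Q^e=\prod_{T}I_T[e_T]$.*

*(ii) Suppose $g=\prod_Tg_T(z_T)$, where each $g_T$ is positive and equals $1$ if any argument is $0$. Then $g_T$ is given by (1) with $g$ in place of $Q^e$.*

*Proof:* If an argument is $0$, or a factor does not depend on it, the corresponding terms of (1) cancel in pairs. The rest is Möbius inversion applied to logarithms. □

The algorithm keeps a subspace $K_T\subseteq\mathbb Q^{\mathcal C}$ for each $T$, such that $I_T[e]$ has a formula for every $e\in K_T$. To enlarge these spaces we consider sums that may contain several copies of a variable.

A *diagram* $D$ has finitely many vertices and factors, each with a *type* in $W$.

- A factor of type $A$ is a copy of $\theta_A$. It has a *head* vertex of type $A$ and one parent vertex for each parent of $A$. Factors may be repeated.
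- A vertex is *bound*, *free* or *constant*. There is one constant vertex for each type in $O$, and it has state $0$.
- The *value* $[D]$ is the product of the factors, summed over the states of the bound vertices.

A bound vertex is *barren* if it occurs in exactly one factor and is the head of that factor. Deleting both does not change $[D]$.

For a set $H$ of bound vertices, the *$H$-components* are the classes of factors under the equivalence generated by sharing a vertex of $H$. We call $H$ a *tiling* if:

- it contains all vertices of latent type;
- each of its vertices is the head of a factor;
- each $H$-component has at most one vertex and at most one factor of each type.

The $H$-components are then called *tiles*. Each tile $\tau$ is a copy of a c-factor $c(\tau)$. Vertices in $H$ are *hidden* and the others are *visible*. Note that a hidden vertex lies in at most $n$ factors.

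A *tuple* is a set $Z$, possibly empty, of visible nonconstant vertices with distinct types. We write $T(Z)$ for its set of types and define its *charge* by
$$\mathrm{ch}(Z)=\sum_{\text{tiles }\tau\text{ containing }Z}c(\tau).$$
A tiled diagram is *balanced* if $\mathrm{ch}(Z)\in K_{T(Z)}$ for every tuple $Z$ that contains a bound vertex. For two tiled diagrams with the same free vertices, and a tuple $Z$ of free vertices, let $\Delta(Z)=\mathrm{ch}(Z)-\mathrm{ch}'(Z)$ be the difference of the charges.

**Lemma 2** *Suppose $I_T[e]$ has a formula for all $T$ and all $e\in K_T$. Let $D,D'$ be balanced tiled diagrams with the same free vertices, at most one of each type, and suppose $[D]=[D']$ in every model. Then $I_{T(Z)}[\Delta(Z)]$ has a formula for every set $Z$ of free vertices.*

*Proof:* Sum over the hidden vertices within each tile and apply Lemma 1(i) to each tile. This gives
$$[D]=\Psi\cdot\prod_{Z\text{ free}}I_{T(Z)}[\mathrm{ch}(Z)],\qquad \Psi=\sum_{\text{visible bound vertices}}\ \prod_{Z\text{ with a bound vertex}}I_{T(Z)}[\mathrm{ch}(Z)] .$$
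Since $D$ is balanced, $\Psi$ has a formula. So does the corresponding function $\Psi'$ for $D'$. Hence $\prod_{Z\text{ free}}I_{T(Z)}[\Delta(Z)]=\Psi'/\Psi$ has a formula, and Lemma 1(ii) isolates each term. □

### 4.2 Recoverability algorithm

An *overlap* is a diagram with two tilings such that every bound vertex is hidden in at least one of them. The algorithm REF in Figure 1 applies Lemma 2 in two ways: by summing out a childless variable, and by comparing the two tilings of an overlap.

> **Algorithm** REF$(G,q,B)$
>
> 1. For each $T\subseteq O$, let $K_T$ be the span of the vectors $e^S_T$ with $T\cap R_S=\emptyset$.
> 2. Consider the following pairs $(D,D')$ of tiled diagrams, having at most one free vertex of each type.
>
>    (a) $D$ is a single tile with a barren vertex $u$, and all its other bound vertices are hidden. $D'$ results from deleting $u$ and its factor.
>
>    (b) $D$ and $D'$ are the two tilings of an overlap with at most $B$ factors.
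>
>    If both members of a pair are balanced, enlarge $K_{T(Z)}$ by $\Delta(Z)$ for every set $Z$ of free vertices. Repeat until no space grows.
> 3. If $e^q_T\in K_T$ for all $T$, RETURN $\prod_TI_T[e^q_T]$. Otherwise RETURN FAIL.

Figure 1: Algorithm for recovering $q$ by a formula.

**Example 1** *Consider $X\to R_Y\to R_X\leftarrow Y$, the graph of [1, Example 8]. Its full law is not identified [6]. Write*
$$Q_a=P(x),\qquad Q_b=P(r_Y\mid x),\qquad Q_c=\sum_yP(y)P(r_X\mid r_Y,y).$$
*Only $c$ involves $R_X$ in the table $P_\emptyset$, so Step 1 puts $c$ in $K_{\{R_X\}}$ and $K_{\{R_X,R_Y\}}$. Rule (a), applied to $R_X$ and then to $Y$, gives the remaining interactions of $c$. The table $P_{\{X\}}$ now gives the interactions of $b$ that involve $R_Y$, and rule (a) gives the others. Hence $a$ is recovered, in agreement with*
$$P(x)=\sum_{r_Y}\frac{P(x,r_Y,R_X=0)}{P(R_X=0\mid r_Y)} .$$

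**Example 2** *A sum $\sum_{x,y}f(x)g(x,y)h(y)$ may be tiled by hiding $x$ or by hiding $y$. Suppose the remaining summand is known in each case up to a factor that does not involve the remaining index. Rule (b) then gives the ratio of the two unknown factors. In larger overlaps, tiles from the two tilings alternate along chains or cycles that may pass through many copies of a variable. This is why REF needs the bound $B$.*

**Theorem 1** *REF halts. Any formula it returns recovers $q$ and uses only products, quotients, roots and summation over indices.*

*Proof:* There are finitely many pairs up to isomorphism, and the spaces have finite dimension. If $T\cap R_S=\emptyset$, then (1) expresses $I_T[e^S_T]$ through entries of $P_S$. Rational linear combinations of vectors correspond to products of rational powers. Step 2 is sound by Lemma 2, and Step 3 by Lemma 1. These constructions use only the stated operations, always on positive quantities. □

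**Theorem 2 (Completeness)** *There is a computable function $B(G,w)$ with the following property. If $q$ is recovered by a formula of width at most $w$, then REF$(G,q,B)$ succeeds for every $B\ge B(G,w)$. In particular, $q$ is expressible if and only if REF succeeds for some $B$.*

Call $G$ *shielded* if any two variables of $V_m$ that lie in the scope of one c-factor of $P(v,r)=Q[W,L]$ are joined by a directed edge. Every graph in which $V_m$ is pairwise adjacent is shielded, whatever its latent variables and missingness mechanism. This includes all the models considered in [8].

**Theorem 3** *If $G$ is shielded, then $q$ is expressible if and only if REF$(G,q,n^2)$ succeeds. This can be decided in time $2^{\mathrm{poly}(n)}$.*

Theorems 2 and 3 are proved in the Supplementary Material. We note two consequences.

**Corollary 1** *Every expressible query has a formula without subtraction. If all table entries are multiplied by factors in $[\exp(-\epsilon),\exp(\epsilon)]$, its value is multiplied by a factor in $[\exp(-C\epsilon),\exp(C\epsilon)]$, where $C$ does not depend on the model or the state spaces.*

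*Proof:* Take the formula returned by REF. Each operation in Theorem 1 preserves a bound of this form. □

**Corollary 2** *Suppose no indicator has a child and $q$ involves only variables in $V$. Then $q$ is expressible if and only if some formula, which may also name the indicator state $1$, recovers it in all models with binary indicators.*

*Proof:* One direction is specialization. For the other, expand each sum over a binary indicator into its two terms. In a general model, merge the nonzero states of each indicator. Since indicators are childless, this gives a binary model with the same $q$. An entry of its tables with $R_X=1$ is the sum over $r_X$ minus the entry with $R_X=0$. Substitute these expressions into the formula. □

## 5 Conclusion

Two rules on c-factors recover every query that can be recovered by a formula valid for all state spaces. For shielded graphs they decide whether such a formula exists. For general graphs they give a terminating search that is complete for each width. The bound $B(G,w)$ is very large, so the general search is not yet practical, although REF is sound for every $B$.

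We leave open whether expressibility is decidable in all m-graphs without a width bound. We also do not treat formulas that rely on an indicator with children being binary, or formulas that become undefined at some positive models.

## 6 Supplementary Material

### 6.1 From formulas to diagrams

We first show that a valid formula has a combinatorial witness. The reason is that, near the uniform model in characteristic $p$, reciprocals and roots become polynomials.

Consider a formula built from table entries by products and summation only. Rename its bound indices apart, and expand each entry into its factors, using fresh hidden vertices for the variables summed in that entry. We call the resulting tiled diagram a *composite*. Its free vertices are the arguments of $q$.

The *graph* of a diagram joins two bound vertices when they share a factor. Paths and treewidth refer to this graph.

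Fix a prime $p$. Let $D_q$ consist of $(e^q_c\bmod p)$ copies of each c-factor $c$. The copies share the free vertices and have private bound vertices, all of them hidden.

A *branch* of a diagram is either a single factor, or a nonempty set of nonisolated bound vertices together with all factors that contain one of them. In the second case these vertices are its *interior*, and in the first case the interior is empty. The other vertices in its factors are its *attachments*. We use three deletions:

- **(D1)** Delete a bound vertex that lies in no factor.
- **(D2)** Delete a barren vertex and its factor.
- **(D3)** Delete the factors and interiors of $p$ branches that have disjoint sets of factors, have the same attachments, and are isomorphic by maps fixing the attachments.

An isomorphism of diagrams acts on vertices and factors, preserves types and incidence, and fixes free and constant vertices.

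**Proposition 1** *Suppose a formula $\Phi$ of width at most $w$ recovers $q$. For every sufficiently large prime $p$, some composite of treewidth at most $w+n$ can be turned into a copy of $D_q$ by deletions.*

The proof uses three lemmas. Let $d$ be the nesting depth of summations in $\Phi$, and let $\mathbb F$ be the algebraic closure of $\mathbb F_p$.

Give every node $m$ states. Write $\theta_A(a\mid pa)=1/m+t_{A,a,pa}$ for $a\ne0$, and determine $\theta_A(0\mid pa)$ by normalization. For $p\nmid m$, let $\Lambda_m$ be the polynomial ring over $\mathbb F$ in the variables $t$, modulo the $p$-th power of each variable. If $y\in\Lambda_m$ has constant term $y_0$, then
$$y^p=y_0^p. \tag{2}$$
We evaluate diagrams in $\Lambda_m$ with all arguments of $q$ in state $1$.

**Lemma 3** *For every sufficiently large $p$ there are finitely many composites $D_i$, coefficients $\gamma_i\in\mathbb F$, and an infinite set $M$ of integers in one nonzero residue class modulo $p$, such that*
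$$[D_q]=\sum_i\gamma_i[D_i]\quad\text{in }\Lambda_m\text{ for all }m\in M. \tag{3}$$
*Each $D_i$ has treewidth at most $w+n$ and no path with $2^{d+n}$ vertices.*

*Proof:* At $t=0$, each subformula $f$ has a value $f(m)$ that does not depend on its indices. This value is built from $m$ and rationals by arithmetic and positive roots. It is therefore a semialgebraic function of $m$ defined over $\mathbb Q$. For large $m$, it is either identically zero or satisfies
$$a_s(m)f(m)^s+\dots+a_0(m)=0,$$
where the $a_j$ are integer polynomials and $a_0a_s\ne0$.

Choose $m_0\geq1$ at which none of the finitely many polynomials $a_0a_s$ vanishes. Take any $p$ that divides neither $m_0$, nor these values, nor the order of any root in $\Phi$. Let $\mathcal O$ be a valuation ring of $\overline{\mathbb Q}$ above $p$, with residue field $\mathbb F$.

For large $m\equiv m_0\pmod p$, the equation above shows that each nonzero $f(m)$ is a unit of $\mathcal O$. Its residue is a root of a fixed nonzero polynomial over $\mathbb F_p$. Hence there is an infinite set $M$ of such $m$ on which all these residues are constant.

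For $m\in M$, the Taylor series of each subformula lies in $\mathcal O[[t]]$. This follows by induction from
$$f^\alpha=f(m)^\alpha\sum_{j\ge0}\binom{\alpha}{j}\left(\frac{f}{f(m)}-1\right)^j,\qquad \alpha=-1\text{ or }1/k, \tag{4}$$
because these binomial coefficients are $p$-integral. The Taylor series of $\Phi$ and $q$ agree, and so do their images in $\Lambda_m$.

By (2), the terms of (4) with $j\ge p$ vanish in $\Lambda_m$. Each reciprocal and root is thus replaced by a polynomial over $\mathbb F$ that does not depend on $m\in M$. Neither the width nor the nesting depth of summations grows. Distributing products and summations over additions writes $\Phi$ as a fixed linear combination of composites. Also by (2), each $Q_c^p$ is a fixed power of $m$. So $q$ is a fixed nonzero multiple of $[D_q]$, which proves (3).

For the treewidth bound, take the parse tree of a composite. Put in each node's bag the bound vertices that are free in that subformula or are summed at that node. Attach a bag for each tile to the leaf of its table entry. This is a tree decomposition of width at most $w+n$.

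For the path bound, arrange the visible bound vertices in a forest according to the nesting of their summations. Append the hidden vertices of each tile as a chain below the innermost enclosing summation, or as a separate chain if there is none. The forest has at most $d+n$ levels, and adjacent vertices are ancestor and descendant. Deleting the topmost vertex of a path and using induction shows that a path has fewer than $2^{d+n}$ vertices. □

Call a diagram *reduced* if it has no isolated bound vertex, no barren vertex, and no automorphism of order $p$.

**Lemma 4** *A diagram that has no path with $p$ vertices and admits no deletion is reduced. The diagram $D_q$ is reduced.*

*Proof:* For the first statement, suppose $g$ is an automorphism of order $p$. If $g$ fixes every vertex, it cycles $p$ identical factors, and (D3) applies.

Otherwise let $C$ be a connected component of the graph induced on the moved vertices. If $gC\ne C$, its $p$ images are the interiors of branches whose attachments are fixed by $g$. Again (D3) applies.

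If $gC=C$, take a shortest path in $C$ that joins two distinct vertices of one orbit, say $u$ and $g^ju$. By minimality, its vertices other than the last lie in distinct orbits. Its $p$ translates under $g^j$, joined end to end with the final vertex omitted, form a path with at least $p$ vertices. This is a contradiction.

The diagram $D_q$ has no isolated bound vertex and no barren vertex, by the definition of $e^q$. A tile has no nontrivial automorphism, since its vertices have distinct types and so do its factors. The automorphism group of $D_q$ is therefore a product of symmetric groups of degrees less than $p$. □

**Lemma 5** *Finitely many pairwise nonisomorphic reduced diagrams, whose free vertices are the arguments of $q$, have linearly independent values in $\Lambda_m$ for all large $m$ prime to $p$.*

*Proof:* Suppose there is a nontrivial relation. Among the diagrams with nonzero coefficient, choose $D$ with the most factors and, subject to that, the most bound vertices.

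Assign states $\sigma(u)$ to the vertices of $D$, injectively within each type, with constants at $0$ and free vertices at $1$. Give each factor $f$ of $D$ a further private state $s_f$. Introduce variables $\epsilon_f$ with $\epsilon_f^2=0$, and substitute
$$\theta_A(a\mid pa)=\frac1m+\sum_{f\text{ of type }A}\epsilon_f\Big(\mathbf 1[a=\sigma(\mathrm{head}\,f)]-\mathbf 1[a=s_f]\Big)\mathbf 1[pa=\sigma(\mathrm{parents}\,f)] .$$
These kernels are normalized, and linear forms in the $\epsilon_f$ have zero $p$-th power. The substitution therefore defines a homomorphism on $\Lambda_m$.

Consider the coefficient of $\prod_f\epsilon_f$ in $[D']$, for a diagram $D'$ in the relation. Each factor is affine in the $\epsilon_f$, and $D'$ has no more factors than $D$. So a contribution consists of a bijection from the factors of $D'$ to those of $D$, together with a compatible assignment of states to the bound vertices of $D'$.

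A vertex assigned $s_f$ can occur only as the head of the factor matched with $f$. It would be barren, so there is no such vertex. Every contribution thus equals $+1$ and comes from a vertex map $D'\to D$ that respects the matching of factors.

Each bound vertex of $D$ is the image of a bound vertex of $D'$. By the choice of $D$, the map is an isomorphism. Conversely, each isomorphism contributes once. The coefficient is therefore $0$ for $D'\not\cong D$, and $|\mathrm{Aut}(D)|$ for $D'=D$. The latter is nonzero in $\mathbb F$ by Cauchy's theorem, which contradicts the relation. □

*Proof of Proposition 1:* Take $p>2^{d+n}$ as in Lemma 3. Deletion (D1) removes a factor $m$ from the value, and (D2) preserves the value. Deletion (D3) removes the $p$-th power of the value of a branch, which by (2) is a fixed power of $m$.

Apply deletions to each $D_i$ for as long as possible. By Lemma 4, equation (3) becomes a relation among reduced diagrams, with coefficients independent of $m\in M$. By Lemma 5, one of the diagrams on the right is isomorphic to $D_q$. □

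### 6.2 From diagrams to the algorithm

From now on, $K_T$ denotes the final spaces computed by REF$(G,q,B)$, with $B\ge n$.

Call an overlap *settled* if either one of its tilings is not balanced, or $\Delta(Z)\in K_{T(Z)}$ for every tuple $Z$ of free vertices. To check this for one $Z$, we may replace all other free vertices by constants, since this preserves balance and $\Delta(Z)$. By rule (b), every overlap with at most $B$ factors is therefore settled.

An overlap with tilings $H,H'$ is *connected* if it has a single $(H\cup H')$-component.

Call a c-factor $(F,H)$ *regular* if $H\subseteq V_m\cup L$ and every node of $Fa(F)$ with a parent in $H$ belongs to $F$. A tiling is regular if its tiles are. The tiles of a composite are regular.

Deleting a barren vertex from a regular tile leaves regular tiles. Indeed, suppose one of the new tiles contains a hidden vertex and a vertex whose type is a child of the hidden vertex's type. The factor with that child as head was present and has not been deleted. It contains the hidden vertex, so it lies in the same new tile.

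**Proposition 2** *Suppose a formula of width at most $w$ recovers $q$, and every connected overlap with regular tilings and treewidth at most $w+n$ is settled. Then REF succeeds.*

*Proof:* Call an integer vector *$T$-null* if it lies in $(K_T\cap\mathbb Z^{\mathcal C})+p\mathbb Z^{\mathcal C}$. Call a tuple $Z$ *null* if its charge is $T(Z)$-null.

If an integer vector is outside $K_T$, some integer linear form vanishes on $K_T$ but not on that vector. The vector is then not $T$-null for large $p$. So we can fix $p>n$, as in Proposition 1, such that for all $T$:

$(*)$ If $e^q_T$, or a sum of at most $n$ unit vectors, is $T$-null, then it belongs to $K_T$.

We first establish a comparison principle. Let a diagram have two tilings $H,H'$. Regard each $(H\cup H')$-component as a connected overlap, by making its nonconstant vertices outside $H\cup H'$ free.

*Claim. Suppose these overlaps are settled, and in both tilings every tuple containing a bound vertex is null. Then $\Delta(Z)\in K_{T(Z)}$ for every tuple $Z$ of free vertices.*

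Each component $J$ is a union of tiles in either tiling. Let $u$ be a bound vertex of $J$ that is visible in one tiling. It is hidden in the other, so it lies in at most $n$ factors, all in $J$. A tuple containing $u$ thus has the same charge in $J$ as in the whole diagram, and this charge is a sum of at most $n$ unit vectors. By $(*)$, both tilings of $J$ are balanced. Since $J$ is settled, its contribution to $\Delta(Z)$ lies in $K_{T(Z)}$. Summing over $J$ proves the Claim.

Now take the composite and the deletions given by Proposition 1. We carry the tiling along and show that *all tuples are null at every stage*.

Initially, an entry of $P_S$ contributes $e^S_{T(Z)}$ to the charge of $Z$ if $Z$ is among its arguments, and zero otherwise. In the first case $T(Z)\cap R_S=\emptyset$. So the assertion holds by Step 1. Deletion (D1) does not affect the remaining charges.

Consider (D2), with barren vertex $u$. It lies in a single tile $\tau$. If $u$ is visible, each tuple of $\tau$ that contains $u$ has charge $c(\tau)$, which lies in the corresponding space by $(*)$. Thus $\tau$ is balanced once its other visible nonconstant vertices are made free. If $u$ is hidden, this holds trivially. After the deletion no visible bound vertex is left in $\tau$, so rule (a) applies. It shows that the charge of each remaining tuple $Z$ changes by an integer vector of $K_{T(Z)}$.

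Consider (D3). Each attachment lies in at least $p>n$ factors and so is visible. Each branch is therefore a union of tiles. Make the nonconstant attachments free and identify the $p$ branches through their isomorphisms. We obtain $p$ regular tilings of one diagram, of treewidth at most $w+n$.

In each of these tilings, every tuple containing a bound vertex is null, because all tiles containing an interior vertex belong to its branch. By the Claim, the $p$ charges of any tuple $Z$ of attachments agree modulo $K_{T(Z)}\cap\mathbb Z^{\mathcal C}$. Their sum is therefore $T(Z)$-null, and removing it leaves $Z$ null. Other remaining tuples are unaffected.

At the end we have a tiling of $D_q$ in which all tuples are null. Compare it with the original tiling of $D_q$, which hides every bound vertex. The components are the tiles of the original tiling, so they have at most $n\le B$ factors and are settled. By the Claim, every tuple of free vertices is null in the original tiling as well.

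The charge of such a tuple, with types $T$, is congruent to $e^q_T$ modulo $p$. So $(*)$ gives $e^q_T\in K_T$. If $T$ is not among the arguments of $q$, then $e^q_T=0$. Hence Step 3 succeeds. □

### 6.3 Proof of Theorem 2

We use Courcelle's theorem [19, 20] in the following form. Fix a finite alphabet of hyperedge labels and a treewidth bound. There is a computable finite set of operations, of arity at most two, such that every labelled hypergraph within the bound is the value of a term. The hyperedges of the value correspond, with their labels, to the edge leaves of the term. For each monadic second-order sentence about vertices and hyperedges, one can compute a deterministic finite tree automaton that accepts exactly the terms whose values satisfy the sentence.

Fix $T$, and consider overlaps whose free vertices form a single tuple $Z$ with $T(Z)=T$. Encode such an overlap as a hypergraph on its bound vertices, with one hyperedge for each factor. The label records the type of the factor and, for each argument, whether it is bound, free or constant and in which tilings it is hidden. In each tile of each tiling, the label of one factor also records $c(\tau)$ and whether the tile contains $Z$. The alphabet is finite, and $\Delta(Z)$ is a linear function of the label counts.

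In an overlap, every bound vertex lies in at most $n$ factors and every tile has at most $n$ factors. So being a correct encoding of an overlap with two balanced tilings is a condition on neighborhoods of bounded size, and a first-order sentence expresses it. The sentence depends on the spaces only through which sums of at most $n$ unit vectors belong to each of them. Over all $T$ and all possible spaces, there is thus a computable finite list of sentences.

Let $s$ be the largest number of states of their automata for treewidth $w+n$, and put
$$B(G,w)=\max(n,4^s).$$

Let $B\ge B(G,w)$, and suppose some overlap of treewidth at most $w+n$ is not settled. For some $T$, the corresponding automaton then accepts a term with $\Delta(Z)\notin K_T$. Choose a smallest such term.

Suppose a path from the root to a leaf has more than $2s$ nodes. Three of them have the same state, so the term is $\alpha(\beta(\gamma(\delta)))$ with nontrivial contexts $\beta,\gamma$ that preserve this state. The smaller terms $\alpha(\beta(\delta))$, $\alpha(\gamma(\delta))$ and $\alpha(\delta)$ are also accepted. Counting labels gives
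$$\Delta_{\alpha\beta\gamma\delta}(Z)=\Delta_{\alpha\beta\delta}(Z)+\Delta_{\alpha\gamma\delta}(Z)-\Delta_{\alpha\delta}(Z).$$
By minimality the right side lies in $K_T$, a contradiction.

So the term has at most $4^s\le B$ leaves. Its overlap then has at most $B$ factors and is settled, again a contradiction.

All overlaps of treewidth at most $w+n$ are therefore settled, and Proposition 2 applies. The last assertion of the theorem follows from Theorem 1, since every formula has some width. □

*Remark.* Theorems 1 and 2 also hold when the tables $P_S$ are replaced by any finite list of queries, each with some arguments fixed at $0$. In Step 1 one uses the sets $T$ that avoid the fixed arguments. In a composite one expands each entry with its exponents reduced modulo $p$, as for $D_q$. The argument above settles all overlaps of bounded treewidth, so regularity is not needed. This covers combinations of missing data with selection bias, experiments, and studies that record different variables.

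### 6.4 Proof of Theorem 3

We show that in a shielded graph, a connected overlap with regular tilings has at most $n^2$ factors. Proposition 2 then applies with $B=n^2$, whatever the width.

By regularity, the bound vertices have types in $V_m\cup L$. Call those with types in $V_m$ *main*. Latent vertices are hidden in both tilings. If there is no main vertex, the overlap is a single tile and we are done.

Otherwise choose, for each main vertex $u$, a tile $\tau(u)$ of either tiling in which $u$ is hidden. Every factor either contains a main vertex or is connected to such a factor through latent vertices. So every factor belongs to some $\tau(u)$. It suffices to show that main vertices have distinct types.

For main vertices, draw an *arc* $u\to u'$ if $u$ is a parent vertex of a factor with head $u'$. We need three facts.

*(i) If a main vertex $u'$ lies in $\tau(u)$ and the two types are adjacent in $G$, then an arc joins $u$ and $u'$.* If $u'$ has the parent type, use the factor with head $u$. If it has the child type, then by regularity $\tau(u)$ contains a factor with head $u'$. In both cases we use that a tile has only one vertex of each type.

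*(ii) The main vertices are connected by arcs, ignoring direction.* Since the overlap is connected, any two of them are joined by a sequence in which consecutive main vertices $u,u'$ share a factor or are connected through latent vertices. Then $u'$ lies in $\tau(u)$, and the two types are distinct and lie in the scope of one c-factor of $Q[W,L]$. As $G$ is shielded, (i) applies.

*(iii) If $u,u',u''$ is a path of arcs, ignoring direction, then $u$ and $u''$ have different types. If these types are adjacent, then an arc joins $u$ and $u''$.* All three vertices lie in $\tau(u')$, which gives the first statement. For the second, suppose the type of $u$ is a parent of the type of $u''$.

If $u'\to u''$, the factor giving this arc lies in $\tau(u')$. It therefore has $u$ as a parent vertex.

If $u''\to u'$, acyclicity forces $u\to u'$. The vertex $u'$ is the head of only one factor, so that factor contains both $u$ and $u''$. Then $u''$ lies in $\tau(u)$, and (i) applies.

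In a shielded graph, any two parents in $V_m$ of a node in $V_m$ are adjacent. The skeleton of $G$ on $V_m$ is therefore chordal, as one sees from the topologically last node of a cycle. Any cycle in it can be triangulated by chords. So it has at least two nodes whose two neighbors on the cycle are adjacent.

Suppose two distinct main vertices have the same type. By (ii) there is a shortest path $u_0,\dots,u_k$ of arcs joining such a pair. Arcs join different types, and by (iii) we have $k\ge3$. By minimality the types of $u_0,\dots,u_{k-1}$ are distinct, so they form a cycle. For some $0<j<k$, the types of $u_{j-1}$ and $u_{j+1}$ are then adjacent. By (iii) the path can be shortened, a contradiction. This proves the size bound and, with Theorem 1, the equivalence.

Finally, there are $2^{\mathrm{poly}(n)}$ pairs to consider in Step 2. The total dimension of the spaces is at most $2^n3^n$, which bounds the number of passes that enlarge a space. Each test is linear algebra in dimension at most $3^n$, on integer vectors with entries of absolute value at most $n^2$. The running time is therefore $2^{\mathrm{poly}(n)}$. □

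## References

[1] J. Tian. Recoverability of joint distribution from missing data. arXiv:1611.04709, 2016.

[2] K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. *NIPS*, 2013.

[3] K. Mohan and J. Pearl. Graphical models for recovering probabilistic and causal queries from missing data. *NIPS*, 2014.

[4] I. Shpitser, K. Mohan, and J. Pearl. Missing data as a causal and probabilistic problem. *UAI*, 2015.

[5] R. Bhattacharya, R. Nabi, I. Shpitser, and J. M. Robins. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.

[6] R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

[7] S. Tikka, A. Hyttinen, and J. Karvanen. Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software*, 99(5), 2021.

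[8] A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

[9] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[10] Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[11] F. Freni, L. Henckel, and S. Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.

[12] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[13] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36, 1974.

[14] J. Kwiecień, J. Marcinkowski, and P. Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. *PODS*, 2022.

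[15] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

[16] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

[17] J. Faben and M. Jerrum. The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing*, 11, 2015.

[18] R. Parikh. On context-free languages. *Journal of the ACM*, 13, 1966.

[19] B. Courcelle. The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Information and Computation*, 85, 1990.

[20] B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
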